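\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\mass}{\tilde{\mathrm{m}}}

\title{Consistency of Dempster-Shafer Partial-Label Learning:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partial-label learning, each training instance comes with a set of candidate labels.
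The \textsc{Dst-Pll} classifier of Fuchs, Kalinke, and B\"ohm merges the candidate sets of $k$ nearest neighbors by Yager's rule.
Their main theorem states that the expected prediction is the true label and that the empirical risk converges almost surely to the Bayes risk.
Read literally, both statements are false.
We give a counterexample and a short proof of the corrected theorem.
For every $k$, the true label has the strictly largest expected mass, which is the sense in which the original argument uses the first statement.
The second statement holds whenever $k\to\infty$, however slowly, and this condition cannot be weakened.
The proof replaces the original binomial computations by a swap of two labels and a union bound, followed by standard concentration.
\end{abstract}

\section{Introduction}
Annotations are often ambiguous: one knows a few labels that an instance might have, but not which of them it has.
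Partial-label learning (PLL; \citealp{HB06,CST11}) builds classifiers from such data.
\citet{FKB25} propose \textsc{Dst-Pll}, which treats the candidate sets of an instance's $k$ nearest neighbors as pieces of evidence and predicts the label with the largest combined mass.

Their main result \citep[Theorem~4.6]{FKB25} concerns the classifier $g_n$ obtained from $n$ instances.
Under a model of the label noise, it asserts that
\begin{equation}\label{eq:printed}
\text{(i)}\quad \EE\, g_n(x)=y
\qquad\text{and}\qquad
\text{(ii)}\quad \hat\cR(g_n)-\cR(g^*)\to0\ \text{ almost surely,}
\end{equation}
where $y$ is the true label of a fixed instance $x$, $\hat\cR$ is the empirical risk, and $\cR(g^*)$ is the Bayes risk.
The argument writes the expected masses as $l$-fold sums, with $l$ the number of classes.
It treats these sums by inclusion-exclusion, an induction, and an auxiliary inequality for alternating binomial sums.

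However, \eqref{eq:printed} does not hold as printed, so we cannot prove it verbatim.
Two amendments are needed.
In (i), the expectation has to be taken before the maximization over the labels, as the original argument in effect does.
In (ii), the number of neighbors has to grow.
We prove the theorem with these amendments, for all dimensions, feature distributions, numbers of classes, and noise parameters of the original.

The proof is short because the combined masses never have to be computed.
They form the distribution of a random intersection of candidate sets.
Exchanging a wrong label with the true one compares the expected masses term by term, and a union bound compares the actual masses with plain vote counts.

\paragraph{Contributions.}
\begin{itemize}
\item \emph{Short proof.} We prove the corrected theorem (Theorem~\ref{thm:main}) without using any result of \citet{FKB25}. Beyond basic probability, we need only McDiarmid's inequality.
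\item \emph{Error bound.} The same proof shows that the probability of a wrong prediction decays exponentially in $k$. Hence the literal form of (i) holds in the limit $k\to\infty$.
\item \emph{Counterexample.} One example shows that both amendments are necessary (Proposition~\ref{prop:counter}).
\end{itemize}

\paragraph{Structure of the paper.}
Section~\ref{sec:related} credits the ideas that we build on, and Section~\ref{sec:setting} fixes the setting.
Section~\ref{sec:main} states the results, and Section~\ref{sec:conclusions} sums up.
The proofs follow in the appendices.

\section{Related Work}\label{sec:related}
Our argument draws on nearest-neighbor rules for ambiguous labels (Section~\ref{sec:rw-pll}) and on the classical theory of consistency (Section~\ref{sec:rw-nn}).

\subsection{Partial-Label Learning}\label{sec:rw-pll}
\citet{HB06} let the neighbors vote for their candidate labels, \citet{CST11} introduce the ambiguity degree to control co-occurring labels, and \citet{CBR21} obtain exponential rates for a disambiguation method with nearest-neighbor weights.
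Within Dempster-Shafer theory, \citet{Den95} introduces the evidential nearest-neighbor rule, and \citet{DKS19} give a variant for partially supervised data that works with the plausibilities of single labels.

Two facts that we use are classical.
Combining evidence amounts to intersecting independent random sets \citep{Dem67}, and, before normalization, the plausibilities of a single label multiply under this operation \citep{Sha76}.
The closest work is \citet{FKB25}, to whom the algorithm, the noise model, and the idea of comparing expected masses are due.
We know of no other proof or correction of their theorem.

\subsection{Consistency of Nearest-Neighbor Rules}\label{sec:rw-nn}
In supervised learning, it is well known that consistency under label noise generally requires $k\to\infty$ \citep{DGL96}.
\citet{Sto77} shows by a covering with cones that a point is a neighbor of only $O(k)$ other points.
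Combining this bound with the inequality of \citet{McD89} is the standard way to obtain almost sure convergence \citep{DGKL94,DGL96}.
The last step of our proof follows this pattern.

\section{Problem Statement and Notations}\label{sec:setting}
We first describe the learning problem and then the classifier.

\subsection{Partial-Label Learning (PLL)}
The features lie in $\mathbb{R}^d$, and the labels lie in $\cY=\{1,\dots,l\}$ with $l\ge3$.
The training pairs $(X_1,S_1),(X_2,S_2),\dots$ are independent copies of $(X,S)$, where $\emptyset\ne S\subseteq\cY$ is the candidate set.
As in the proof of \citet[Appendix~A.3]{FKB25}, the loss is the minimum loss $\cL(a,s)=\mathbf{1}\{a\notin s\}$.
We write
\[
\cR(g)=\EE\,\cL(g(X),S)
\qquad\text{and}\qquad
\hat\cR(g)=\frac1n\sum_{j=1}^n\cL(g(X_j),S_j),
\]
and $g^*$ denotes a minimizer of $\cR$.

The number of neighbors $k=k_n\le n$ is deterministic, and distances are Euclidean.
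\citet{FKB25} leave distance ties unspecified, and we resolve them by randomization as in \citet{DGKL94}.
Every instance carries an independent uniform tag in $[0,1]$.
Among equidistant points, those whose tags are closer to the tag of the query come first.
In particular, a training instance is its own first neighbor.
Let $\cF$ be the $\sigma$-algebra generated by all features and tags.
Given $\cF$, the neighborhoods are fixed, and the sets $S_i$ are independent with laws $\PP(S=\cdot\mid X=X_i)$.

\subsection{The DST-PLL Classifier}
Fix an instance $x$, and renumber the data so that its neighbors have the candidate sets $S_1,\dots,S_k$.
Neighbor $i$ puts mass $1/2$ on $S_i$ and mass $1/2$ on $\cY$.
Yager's rule \citep{Yag87} picks one set per neighbor in all possible ways and adds the product of their masses to the mass of their intersection.
It then moves the mass of $\emptyset$ to $\cY$, which does not affect singletons.
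Thus, if independent fair coins decide whether $T_i=S_i$ or $T_i=\cY$, the combined mass of a label $a$ is
\begin{equation}\label{eq:mass}
\mass(\{a\})=\PP\bigl(T=\{a\}\mid S_1,\dots,S_k\bigr),
\qquad T:=T_1\cap\dots\cap T_k .
\end{equation}
The prediction $g_n(x)$ is a label that maximizes \eqref{eq:mass}.
If all singletons have mass zero, it is a random element of a set of largest mass, with smaller sets preferred.
Remaining ties are broken by a fixed rule or at random.

This is Algorithm~1 of \citet{FKB25} as a map $\mathbb{R}^d\to\cY$, that is, with the input $\tilde s=\cY$ for the query's own candidates.
Their algorithm also accepts a smaller set $\tilde s$ and then predicts a member of it.
Proposition~\ref{prop:counter}\,(iii) covers that variant.

\section{Our Analysis of DST-PLL}\label{sec:main}
Section~\ref{sec:votes} relates the predictions to vote counts.
Section~\ref{sec:consistency} states the corrected theorem, and Section~\ref{sec:counter} shows why the corrections are needed.

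\subsection{Making Predictions}\label{sec:votes}
Let $N_a$ be the number of neighbors of $x$ whose candidate sets contain the label $a$.
We say that $y$ has a \emph{clear lead} at $x$ if $N_y-N_z>\log_2 l$ for all $z\ne y$.

\begin{lemma}\label{lem:lead}
If $y$ has a clear lead at $x$, then $g_n(x)=y$.
\end{lemma}

This lemma needs no noise model. A mere plurality of the votes would not suffice.

\begin{example}[Votes and masses]
Let $l=4$, and let the candidate sets be $\{1,2,3\}$, $\{1,2,3\}$, $\{1,2\}$, $\{1,3\}$, $\{4\}$, $\{4\}$, $\{4\}$.
Label $1$ has four votes and every other label has three.
Still, $\mass(\{1\})=4/128<7/128=\mass(\{4\})$.
\end{example}

\subsection{Consistency}\label{sec:consistency}
Call $p=(p_1,p_2,p_3)$ \emph{admissible} if $p_1\ge p_2\ge p_3>0$ and $p_1+p_2+p_3=1$.
Summing Assumption~4.4 of \citet{FKB25} over the neighbor's hidden label gives the following condition on an instance $x$.

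\begin{assumption}\label{ass:model}
There are distinct labels $y,c$ and an admissible $p$ such that, for each of the $k$ neighbors $X_i$ of $x$, the law $\PP(S=\cdot\mid X=X_i)$ equals
\[
\mu(s)=\begin{cases}
p_1/(2^{l-2}-1) & \text{if } y\in s,\ c\in s,\ s\ne\cY,\\
p_2/2^{l-2} & \text{if } y\in s,\ c\notin s,\\
p_3/(2^{l-1}-1) & \text{if } y\notin s,\ s\ne\emptyset,\\
0 & \text{if } s=\emptyset \text{ or } s=\cY.
\end{cases}
\]
\end{assumption}

We call such an instance \emph{regular}; this is an $\cF$-measurable property.
The parameters may depend on the instance.
Following the original, we call $y$ the \emph{true label} of $x$.
It is the label that dominates the neighborhood, and each neighbor's candidate set misses it with probability $p_3$.

For \eqref{eq:printed}\,(ii), the original proof applies the assumption at every training instance.
We allow $o(n)$ exceptions.
This covers, for example, $k_n=o(n)$ and finitely many clusters, each with its own parameters, whose diameters are smaller than the gaps between them.
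Indeed, every cluster of positive probability eventually contains at least $k_n$ training instances.

\begin{theorem}\label{thm:main}
The classifier $g_n$ has the following properties.
\begin{enumerate}
\item[(i)] Let $1\le k\le n$, and let $x$ be regular with true label $y$. Then
\begin{gather}
\EE[\mass(\{y\})\mid\cF]>\EE[\mass(\{z\})\mid\cF]>0\quad\text{for all } z\ne y,\label{eq:means}\\
\PP(g_n(x)\ne y\mid\cF)\le l^2e^{-kp_2/30}.\label{eq:error}
\end{gather}
\item[(ii)] Let $k_n\to\infty$, and suppose that, almost surely, all but $o(n)$ of the $n$ training instances are regular. Then $\hat\cR(g_n)-\cR(g^*)\to0$ almost surely.
\end{enumerate}
\end{theorem}

By \eqref{eq:means}, the decision rule applied to the expected masses returns $y$ for every $k$.
This contains Lemma~4.5 of \citet{FKB25}, which compares $y$ with $c$ only.
By \eqref{eq:error}, an instance that is almost surely regular with fixed parameters satisfies $|\EE\,g_n(x)-y|\le l^3e^{-kp_2/30}$.

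\subsection{Necessity of the Corrections}\label{sec:counter}
The original proof passes from the largest expected mass to the expected prediction, and from there to an expected loss of zero.
The first step exchanges an expectation with a maximization, and the following example shows that the conclusions drawn from it fail.

\begin{proposition}\label{prop:counter}
Let $X$ be uniform on $[0,1]^d$, and let $S$ be independent of $X$ with law $\mu$, where $y=1$, $c=2$, and $p$ is admissible.
Then every instance is regular, $\cR(g^*)=p_3>0$, and the following statements hold.
\begin{enumerate}
\item[(i)] $\EE\,g_n(x)\ne y$ for all $x$ and all $1\le k\le n$.
\item[(ii)] If $k=1$, then $\hat\cR(g_n)=0$ for all $n$. Moreover, for Lebesgue-almost every admissible $p$, the convergence $\hat\cR(g_n)\to\cR(g^*)$ fails, even in probability, unless $k_n\to\infty$.
\item[(iii)] If the algorithm receives $\tilde s=S_j$ when predicting at $X_j$, then its empirical risk is $0$ for all $n$ and $k$. Hence it does not tend to $\cR(g^*)$ either.
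\end{enumerate}
\end{proposition}

\section{Conclusions}\label{sec:conclusions}
The consistency theorem for \textsc{Dst-Pll} holds once its first part is stated for expected masses and the number of neighbors grows in its second part.
Neither part requires a formula for the combined masses.
The noise model enters the proof through one comparison: a proper subset of $\cY$ that contains the true label is at least $3/2$ times as likely as a set that does not.

\begin{thebibliography}{99}
\bibitem[Cabannes et~al.(2021)]{CBR21}
V.~Cabannes, F.~Bach, and A.~Rudi.
Disambiguation of weak supervision with exponential convergence rates.
arXiv:2102.02789, 2021.

\bibitem[Cour et~al.(2011)]{CST11}
T.~Cour, B.~Sapp, and B.~Taskar.
Learning from partial labels.
\emph{Journal of Machine Learning Research}, 12:1501--1536, 2011.

\bibitem[Dempster(1967)]{Dem67}
A.~P. Dempster.
Upper and lower probabilities induced by a multivalued mapping.
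\emph{Annals of Mathematical Statistics}, 38(2):325--339, 1967.

\bibitem[Den{\oe}ux(1995)]{Den95}
T.~Den{\oe}ux.
A $k$-nearest neighbor classification rule based on Dempster-Shafer theory.
\emph{IEEE Transactions on Systems, Man, and Cybernetics}, 25(5):804--813, 1995.

\bibitem[Den{\oe}ux et~al.(2019)]{DKS19}
T.~Den{\oe}ux, O.~Kanjanatarakul, and S.~Sriboonchitta.
A new evidential $K$-nearest neighbor rule based on contextual discounting with partially supervised learning.
\emph{International Journal of Approximate Reasoning}, 113:287--302, 2019.

\bibitem[Devroye et~al.(1994)]{DGKL94}
L.~Devroye, L.~Gy\"orfi, A.~Krzy\.zak, and G.~Lugosi.
On the strong universal consistency of nearest neighbor regression function estimates.
\emph{Annals of Statistics}, 22(3):1371--1385, 1994.

\bibitem[Devroye et~al.(1996)]{DGL96}
L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
\emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

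\bibitem[Fuchs et~al.(2025)]{FKB25}
T.~Fuchs, F.~Kalinke, and K.~B\"ohm.
Partial-label learning with a reject option.
\emph{Transactions on Machine Learning Research}, 2025. arXiv:2402.00592.

\bibitem[H\"ullermeier and Beringer(2006)]{HB06}
E.~H\"ullermeier and J.~Beringer.
Learning from ambiguously labeled examples.
\emph{Intelligent Data Analysis}, 10(5):419--439, 2006.

\bibitem[McDiarmid(1989)]{McD89}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pp.~148--188. Cambridge University Press, 1989.

\bibitem[Shafer(1976)]{Sha76}
G.~Shafer.
\emph{A Mathematical Theory of Evidence}. Princeton University Press, 1976.

\bibitem[Stone(1977)]{Sto77}
C.~J. Stone.
Consistent nonparametric regression.
\emph{Annals of Statistics}, 5(4):595--620, 1977.

\bibitem[Yager(1987)]{Yag87}
R.~R. Yager.
On the Dempster-Shafer framework and new combination rules.
\emph{Information Sciences}, 41(2):93--137, 1987.
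\end{thebibliography}

\appendix
\section{Proofs}
Appendices~\ref{app:lead} and~\ref{app:main} establish the theorem.
Appendix~\ref{app:counter} verifies the counterexample and is not needed for the theorem.

\subsection{Proof of Lemma~\ref{lem:lead}}\label{app:lead}
Fix the candidate sets.
A label $a$ lies in $T$ exactly when $T_i=\cY$ for all $k-N_a$ neighbors that miss $a$, so $\PP(a\in T)=2^{N_a-k}$.
Let $M=\max_{z\ne y}\PP(z\in T)>0$.
A clear lead means that $\PP(y\in T)>lM$.
By \eqref{eq:mass} and a union bound,
\[
\mass(\{y\})\ \ge\ \PP(y\in T)-\sum_{z\ne y}\PP(z\in T)\ >\ lM-(l-1)M\ =\ M\ \ge\ \max_{z\ne y}\mass(\{z\}).
\]
Hence $g_n(x)=y$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\textbf{Part (i).}
We condition on $\cF$, so that $S_1,\dots,S_k$ are independent with law $\mu$.
Put $\beta=p_2/2^{l-2}$.
Since $p_1\ge p_2\ge p_3$, and since $2^{l-1}-1\ge\frac32\,2^{l-2}$ for $l\ge3$,
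\begin{equation}\label{eq:dom}
\mu(s)\ge\beta\quad\text{if } y\in s\ne\cY,
\qquad\qquad
\mu(s)\le\tfrac23\beta\quad\text{if } y\notin s .
\end{equation}
Fix a label $z\ne y$.

\emph{Expected masses.}
The sets $T_i$ are independent with law $\nu=\frac12\mu+\frac12\delta_{\cY}$, which is positive on all nonempty sets.
By \eqref{eq:mass}, every label $a$ satisfies
\[
\EE\,\mass(\{a\})=\sum_{t_1\cap\dots\cap t_k=\{a\}}\nu(t_1)\cdots\nu(t_k)>0 .
\]
Swapping $y$ and $z$ in every $t_i$ maps the tuples for $a=z$ bijectively onto those for $a=y$.
In a tuple for $a=z$, every $t_i$ contains $z$.
If $t_i$ also contains $y$, the swap leaves it unchanged.
Otherwise, the swap strictly increases $\nu(t_i)$ by \eqref{eq:dom}.
The second case occurs for some $i$, because the intersection misses $y$.
Thus every term strictly increases, which proves \eqref{eq:means}.

\emph{Error bound.}
Exactly $2^{l-2}$ sets contain $y$ but not $z$, and equally many contain $z$ but not $y$.
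So \eqref{eq:dom} gives
\begin{equation}\label{eq:uv}
u:=\PP(y\in S_1,\ z\notin S_1)\ge p_2,
\qquad
v:=\PP(z\in S_1,\ y\notin S_1)\le\tfrac23p_2 .
\end{equation}
By independence,
\[
\EE\,(4/5)^{N_y-N_z}=(1-u/5+v/4)^k\le(1-p_2/30)^k\le e^{-kp_2/30}.
\]
If $N_y-N_z\le\log_2l$, then $(4/5)^{N_y-N_z}\ge(4/5)^{\log_2 l}\ge1/l$.
Markov's inequality and a sum over $z$ therefore yield
\begin{equation}\label{eq:tail}
\PP(y\text{ has no clear lead at }x\mid\cF)\le l^2e^{-kp_2/30}.
\end{equation}
Lemma~\ref{lem:lead} turns this into \eqref{eq:error}.

\medskip\noindent
\textbf{Part (ii).}
\emph{The Bayes classifier.}
Every training instance is its own neighbor, and all but $o(n)$ of them are regular.
By the strong law of large numbers, $\PP(S=\cdot\mid X=x)$ must thus have the form $\mu$ for almost every $x$.
Write $y(x)$ and $p_2(x)$ for its parameters.
As $u>v$ in \eqref{eq:uv}, the label $y(x)$ is the unique maximizer of $a\mapsto\PP(a\in S\mid X=x)$.
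Hence $g^*(x)=y(x)$ almost everywhere.
In particular, $y(x)$ and $p_2(x)=2^{l-2}\,\PP(S=\{y(x)\}\mid X=x)$ are measurable.

Let $W_n$ count the indices $j\le n$ with $g_n(X_j)\ne y(X_j)$.
Then $|\hat\cR(g_n)-\hat\cR(g^*)|\le W_n/n$, and $\hat\cR(g^*)\to\cR(g^*)$ almost surely by the strong law.
It remains to show that $W_n/n\to0$ almost surely.

\emph{Counting the errors.}
Fix $\eta>0$.
Let $V_n$ count the indices $j\le n$ such that $X_j$ is regular, $p_2(X_j)\ge\eta$, and $y(X_j)$ has no clear lead at $X_j$.
By \eqref{eq:tail} and $k_n\to\infty$, for all large $n$,
\[
\EE[V_n\mid\cF]\le nl^2e^{-\eta k_n/30}\le\eta n .
\]
For such $n$, there are two cases.
\begin{itemize}
\item If $k_n>n^{1/3}$, then $\PP(V_n>2\eta n)\le\PP(V_n\ge1)\le\EE V_n\le nl^2\exp(-\eta n^{1/3}/30)$.
\item If $k_n\le n^{1/3}$, we condition on $\cF$. Then $V_n$ is a function of the independent sets $S_1,\dots,S_n$. By Lemma~\ref{lem:stone}, changing one set changes $V_n$ by at most $Cn^{1/3}$. Theorem~\ref{thm:mcd} gives $\PP(V_n>2\eta n)\le\exp(-2\eta^2n^{1/3}/C^2)$.
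\end{itemize}
Both bounds are summable in $n$.
By the Borel-Cantelli lemma, almost surely $V_n\le2\eta n$ for all large $n$.
By Lemma~\ref{lem:lead}, an index counted by $W_n$ is counted by $V_n$, or satisfies $p_2(X_j)<\eta$, or belongs to one of the $o(n)$ instances that are not regular.
The strong law now gives
\[
\limsup_{n\to\infty}\ W_n/n\le2\eta+\PP(p_2(X)<\eta)\quad\text{almost surely.}
\]
Since $p_2(X)>0$, letting $\eta\to0$ along a sequence completes the proof. \qed

\medskip
The conclusion $W_n/n\to0$ does not involve the loss.
Part (ii) therefore also holds for every other loss $\cL:\cY\times2^{\cY}\to\mathbb{R}_{\ge0}$ for which $x\mapsto y(x)$ is a Bayes classifier; one multiplies the bound $W_n/n$ by $\max\cL$.

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}
Regularity is immediate.
By \eqref{eq:uv}, the constant $1$ is a Bayes classifier, and its risk is $\PP(1\notin S)=p_3$.

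\medskip\noindent
\textbf{Part (i).}
With probability $\mu(\{2\})^k>0$, all neighbors have the candidate set $\{2\}$, and then $g_n(x)=2$.
Since $g_n(x)\ge1$ always, $\EE\,g_n(x)>1=y$.

\medskip\noindent
\textbf{Part (ii).}
For $k=1$, the masses at $X_j$ are $\mass(S_j)=\mass(\cY)=1/2$.
The prediction thus lies in $S_j$, and the loss is zero.

For general $k$, let $G(s_1,\dots,s_k)$ be the possibly random prediction made from the sets $s_1,\dots,s_k$.
Each training instance is its own first neighbor, so for all $n\ge k$,
\[
\EE\,\hat\cR(g_n)=f_k(p):=\sum_{s_1,\dots,s_k}\mu(s_1)\cdots\mu(s_k)\,\PP\bigl(G(s_1,\dots,s_k)\notin s_1\bigr).
\]
The function $f_k$ does not depend on $n$ and is a polynomial on the plane $p_1+p_2+p_3=1$.
At the point $(0,0,1)$ of this plane, $\mu$ is still a probability distribution, and the tuple $(\{2\},\dots,\{2\})$ has positive probability and no loss.
Hence $f_k(0,0,1)<1$, and the polynomial $f_k(p)-p_3$ does not vanish identically on the plane.
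Its zero set is therefore a null set, and so is the union of these sets over $k$.
The admissible parameters have positive area; take any admissible $p$ outside this union.

If $k_n\not\to\infty$, then $k_n$ equals some fixed $k$ along a subsequence.
Along it, $\EE\,\hat\cR(g_n)=f_k(p)\ne p_3$.
As $0\le\hat\cR(g_n)\le1$, this rules out convergence to $p_3$ in probability.

\medskip\noindent
\textbf{Part (iii).}
The prediction at $X_j$ lies in $\tilde s=S_j$, so every term of the empirical risk is zero. \qed

\section{Auxiliary Results}
The following bound is due to \citet{Sto77}; see \citet{DGKL94} for tie-breaking by tags.
We include the usual proof.

\begin{lemma}\label{lem:stone}
There is a constant $C=C(d)$ such that, almost surely, each $X_i$ is among the $k$ nearest neighbors of at most $Ck$ training instances.
\end{lemma}

\begin{proof}
Translate $X_i$ to the origin.
Partition $\mathbb{R}^d\setminus\{0\}$ into $r=r(d)$ cones, in each of which any two vectors form an angle smaller than $60^\circ$.
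For $a,b$ in one cone with $\|a\|\le\|b\|$, we have $\|a-b\|^2<\|a\|^2+\|b\|^2-\|a\|\|b\|\le\|b\|^2$.
Suppose that $k$ training instances in one cone have $X_i$ as a neighbor.
One of largest norm then ranks all $k$ of them, itself included, ahead of $X_i$, which is a contradiction.

The tags are almost surely distinct.
Split the other instances located at the origin into two groups, according to whether their tags are larger or smaller than that of $X_i$.
The same argument applies to each group, using the instance with the most distant tag.
Counting $X_i$ itself, we get at most $(r+2)(k-1)+1\le(r+2)k$ instances.
\end{proof}

\section{External Theorems}
\begin{theorem}[Bounded differences; \citealp{McD89}]\label{thm:mcd}
Let $Z_1,\dots,Z_n$ be independent random variables, and let $V=f(Z_1,\dots,Z_n)$ for a measurable real function $f$ that changes by at most $b>0$ when a single argument changes.
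Then $\PP(V-\EE V\ge t)\le\exp\bigl(-2t^2/(nb^2)\bigr)$ for all $t>0$.
\end{theorem}

\end{document}
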